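# The Price of the Online Normal Equations

Claude

*Autonomous unpublished manuscript*

Abstract— **Batch least squares minimizes the square loss and is exactly unbiased on every subsequence marked by a binary regressor. Online, these two goals compete. This paper asks how much extra loss is needed to hold the bias on $d$ overlapping subsequences below $B$ for $T$ steps. For $2^d\ll B\ll\sqrt T$ the answer is $(1+o(1))\,\pi^2 4^dT/(256B^2)$. It is attained by treating all $2^d$ intersections separately, so this seemingly wasteful method is optimal, constant included. For large $d$ the exponential cost begins at a sharp threshold, $B=\sqrt{T\ln d/8}$. Just above it the extra loss tends to zero, and just below it the extra loss is at least $4^{d-o(d)}$.**

## I. Introduction

At each time $t$ a forecaster sees $x_t\in\{0,1\}^d$, announces $\widehat y_t\in[0,1]$, and then learns $y_t\in[0,1]$. The data may be generated in any way. The times with $x_{t,i}=1$ form *subsequence* $i$, and the times at which $x_t$ takes one given value form a *cell*. The online normal equations ask that

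$$S_T=\sum_{t=1}^T x_t(y_t-\widehat y_t)$$

be small. We call $\|S_T\|_\infty$ the *bias*.

[Foster and Kakade(2006)] observed that online ridge regression can have bias linear in $T$. By making the forecast one of its own regressors, they obtained bias $O(\sqrt{Td\ln T})$ together with regret $O(d\ln T)$. They also mention the cruder option of treating each cell as a separate problem, and set it aside because its rate is exponential in $d$.

With binary inputs, however, $\sqrt T$ is no barrier. Predict $1/2$ on the first visit to a cell, and afterwards repeat the last label seen in that cell. The residuals telescope, so the bias never exceeds $2^{d-2}$, although the loss can be very poor. What lies between these two forecasters? How much accuracy does a given bias cost, and can the overlap between subsequences be used to avoid the exponential?

To make this precise, suppose that a reference forecast $q_t\in[0,1]$ arrives along with $x_t$. It could be the output of an online regression. The *excess loss* is

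$$L_T=\sum_{t=1}^T\ell_t,\qquad \ell_t=(\widehat y_t-y_t)^2-(q_t-y_t)^2 .$$

The *price* $P(T,B)$ is the infimum of the worst-case value of $L_T$ over all forecasters that keep $\|S_t\|_\infty\le B$ for all $t\le T$ on every sequence.[1] It is infinite if there is no such forecaster.

Our first main result is that, uniformly in $d$,

$$P(T,B)=(1+o(1))\,\frac{\pi^2}{256}\,\frac{4^d\,T}{B^2}\qquad\text{as } \frac{2^d}{B}\to0,\ \frac{B}{\sqrt T}\to0. \tag{1}$$

The upper bound treats the cells separately, so in this range nothing can be gained from the overlap.

Our second main result locates the point where the exponential appears. Let $d\to\infty$, $T/\ln d\to\infty$, and $B=\kappa\sqrt{T\ln d/8}$ with $\kappa$ fixed. Then

$$P(T,B)\to0\ \text{ if }\kappa>1,\qquad P(T,B)\ge4^{\,d-o(d)}\ \text{ if }\kappa<1. \tag{2}$$

Both lower bounds apply to the ordinary regret of linear regression. For example, with $d$ fixed, the smallest bias compatible with logarithmic regret has order $\sqrt{T/\ln T}$.

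Unbiasedness on subsequences is now often called multiaccuracy [Kim et al.(2019)]. Exponential weights achieve bias $O(\sqrt{T\ln d})$ (see [Lee et al.(2022)], and [Lu et al.(2026)] for a deterministic version). [Angelopoulos et al.(2025)] obtain bounded bias on disjoint subsequences by gradient descent with a constant step, and show that low bias and low regret do not imply each other. Already for $d=1$, that method pays order $T/B$ where (1) pays order $T/B^2$.[2] [Romano et al.(2026)] trade bias against the smoothness of the forecasts. For calibration conditional on the forecast value, [Hu et al.(2026)] find the optimal horizon for average error $\varepsilon$ with average excess loss $\varepsilon^2$, and [Collina et al.(2026)] prove tight lower bounds on subsequences. In those two problems the cumulative errors are of order $T^{2/3}$, well above the range studied here.

The closest relative of (1) is in the theory of vector balancing games [Spencer(1977)], where one player offers vectors and the other assigns signs. [Bárány(1979)] showed that for a finite set of non-collinear vectors, balancing each vector separately is optimal in the long run. That game has no loss. We take from it the idea of offering vectors nearly tangent to a level set of a convex potential. What we add is a way to convert the degree of tangency into square loss, with the exact constant.

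Section II collects two tools. Section III gives the cell-by-cell algorithm and the matching lower bound, and Section IV proves the threshold. Section V returns to linear regression. We end by comparing with the i.i.d. case.

[1] Requiring the bound only at time $T$ is equivalent, since a sequence can be padded with $x_t=0$. Our forecasters are deterministic, and randomization does not help. If a randomized forecaster meets bounds on expected bias and expected excess loss for each fixed sequence, then its mean forecast meets the same bounds, by Jensen's inequality.

[2] Take $x_t=1$, $\widehat y_1=1/2$ and $\widehat y_{t+1}=\widehat y_t+\eta(y_t-\widehat y_t)$. Then $S_T=(\widehat y_{T+1}-1/2)/\eta$, so the worst-case bias tends to $B=1/(2\eta)$. On fair coin flips, the expected excess loss per step over $q_t=1/2$ tends to $\eta/(8-4\eta)\approx1/(16B)$.

## II. Online Regression

Define the regret of a sequence of forecasts by

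$$R_T=\sum_{t=1}^T(\widehat y_t-y_t)^2-\min_\theta\Big\{\sum_{t=1}^T(\theta\cdot x_t-y_t)^2+\|\theta\|_2^2\Big\}.$$

The following is Theorem 1 of [Vovk(2001)], with the output clipped to $[0,1]$. See also [Azoury and Warmuth(2001)].

**Theorem 2.1:** There is an online algorithm with forecasts in $[0,1]$ whose regret is at most $d\ln(T+1)$, for every $T$ and all $x_t\in[0,1]^d$, $y_t\in[0,1]$.

We also use the lemma of [Hoeffding(1963)]: for $p\in[0,1]$ and real $z$,

$$\ln(1-p+pe^z)\le pz+z^2/8. \tag{3}$$

Throughout, $r_t=y_t-\widehat y_t$ is the residual and $v_t=\widehat y_t-q_t$ is the correction made to the reference. Thus

$$\ell_t=-2v_tr_t-v_t^2. \tag{4}$$

In our lower bounds $q_t=1/2$ and $y_t$ is a fair coin flip. In that case, conditionally on the past,

$$E\,r_t=-v_t,\qquad E\,r_t^2\ge1/4,\qquad E\,\ell_t=v_t^2. \tag{5}$$

## III. Debiasing Cell by Cell

In this section the inputs range over any set $X\subseteq\{0,1\}^d$ containing a nonzero vector. Let

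$$n=\max_i\ \#\{x\in X:x_i=1\}$$

be the largest number of cells in one subsequence, and number the coordinates so that $i=1$ attains the maximum. Disjoint subsequences have $n=1$, strictly nested ones have $n=d$, and unrestricted overlap has $n=2^{d-1}$. To first order, the price depends on $X$ only through $n$.

### A. A Debiasing Algorithm

For $b\ge1$, put $k=\pi/(2b)$ and $c=1+k/2$, and define the convex barrier

$$\Phi_b(s)=-\frac c2\ln\cos(ks),\qquad |s|<b.$$

Algorithm 1 uses it to confine the residual sum of each cell. Its clipped fixed point has the same form as the one in [Foster and Kakade(2006)]. The cosine is borrowed from diffusion theory, where it describes Brownian motion conditioned to stay in an interval [Knight(1969)], and its logarithm solves the associated control problem with quadratic cost (see [Fleming(1978)]).

> **Input:** Cell budgets $1\le b_1\le b_2\le\cdots$. At time $t$, the pair $(x_t,q_t)$.
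>
> **Output:** Forecasts $\widehat y_t\in[0,1]$.
>
> Start with $s_x=0$ for every cell $x$. For $t=1,2,\dots$:
>
> 1. With $s=s_{x_t}$ and $\Phi=\Phi_{b_t}$, predict the solution of
> $$\widehat y_t=\mathrm{clip}\Big(q_t+\tfrac12\big[\Phi(s+1-\widehat y_t)-\Phi(s-\widehat y_t)\big]\Big),$$
> where clip is the projection onto $[0,1]$.
> 2. Add $y_t-\widehat y_t$ to $s_{x_t}$.

Algorithm 1: Cellwise Debiasing

Only visited cells need to be stored, and Step 1 is a monotone equation in one variable. We first check that it can be solved.

**Theorem 3.1:** Step 1 always has a unique solution, and after time $t$ every cell has $|s_x|<b_t$.

*Proof:* Write $b=b_t$. By induction, $|s|<b$. The function

$$D(p)=\Phi(s+1-p)-\Phi(s-p)$$

is defined for $s+1-b<p<s+b$, where it decreases continuously from $+\infty$ to $-\infty$. Hence $p-\mathrm{clip}(q_t+D(p)/2)$ is continuous and strictly increasing, with limits $s-b<0$ and $s+b>0$. It has a unique zero $p$, which lies in $[0,1]$ because it is a clipped value. The updated sum lies between $s-p$ and $s+1-p$, and both are in $(-b,b)$. ■

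### B. The Excess Loss

**Theorem 3.2:** On every sequence and for every $T$, Algorithm 1 satisfies

$$\|S_T\|_\infty<nb_T,\qquad L_T\le\sum_{t=1}^T\lambda(b_t),\qquad\text{where }\ \lambda(b)=\frac{\pi^2}{64b^2}\Big(1+\frac4b\Big).$$

*Proof:* Each coordinate of $S_T$ is a sum of at most $n$ cell sums, which gives the first claim. For the second we show that at each step, dropping the index $t$,

$$\ell+\Phi(s+r)-\Phi(s)\le\lambda(b). \tag{6}$$

This suffices, because $\sum_x\Phi_b(s_x)$ starts at zero, is nonnegative, and does not increase when $b$ is raised.

Let $p$ be the forecast, $D=D(p)$, and

$$\Gamma=(1-p)\Phi(s-p)+p\,\Phi(s+1-p)-\Phi(s).$$

Convexity gives $\Phi(s+r)\le(1-y)\Phi(s-p)+y\Phi(s+1-p)=\Phi(s)+\Gamma+Dr$. By (4), the left side of (6) is therefore at most

$$\Gamma-v^2+(D-2v)r.$$

If $p=1$, then $\Gamma=0$, $D\ge2v$ and $r\le0$, so this is nonpositive. The case $p=0$ is symmetric. Otherwise $D=2v$, and it remains to bound $\Gamma-v^2$.

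Put $h_0=\cos k(s-p)$, $h_1=\cos k(s+1-p)$ and $z=\ln(h_1/h_0)$, so that $v=-cz/4$. The addition formulas give

$$\cos ks=\frac{\sin k(1-p)}{\sin k}\,h_0+\frac{\sin kp}{\sin k}\,h_1 .$$

Write the two coefficients as $A(1-\tilde p)$ and $A\tilde p$. Their sum is $A=\cos k(p-\frac12)/\cos\frac k2$, so $1-k^2/8\le1/A\le1$. By concavity of the sine, $A\tilde p\ge p$ and $A(1-\tilde p)\ge1-p$. It follows that

$$|\tilde p-p|\le1-\frac1A\le\frac{k^2}8,\qquad \ln A\le\frac{k^2/8}{1-k^2/8}\le\frac{k^2}8+\frac{k^3}{16},$$

where the last step uses $k\le2$. Applying (3) with $\tilde p$, and using $c-1=k/2$,

$$\begin{aligned}\Gamma-v^2&=\frac c2\Big[\ln A+\ln(1-\tilde p+\tilde pe^z)-pz-\frac{cz^2}8\Big]\\&\le\frac c2\Big[\ln A+\frac{k^2|z|}8-\frac{kz^2}{16}\Big]\\&\le\frac c2\Big[\ln A+\frac{k^3}{16}\Big]\le\frac{k^2}{16}\Big(1+\frac k2\Big)(1+k).\end{aligned}$$

Finally $(1+k/2)(1+k)\le1+4/b$ for $b\ge1$, which proves (6). ■

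### C. A Matching Lower Bound

Algorithm 1 gives each cell the budget $B/n$ and never lets errors in different cells cancel. We now show that no forecaster does better to first order.

The adversary is easiest to describe when $X=\{0,1\}^d$. It rounds the current residual sum of subsequence 1 to one of $n$ levels, and writes that level in binary on the other $d-1$ coordinates. Repeated crossings between levels then push a fixed combination of the other residual sums in one direction. To prevent this, the forecaster has to hold the first sum within a single level, of width $2B/n$, for long stretches.

**Theorem 3.3:** Suppose a forecaster keeps $\|S_t\|_\infty\le B$ for all $t\le T_0+T$ on every sequence with inputs in $X$. Then every history of length $T_0$ has a continuation of length $T$, with $q_t=1/2$ and $x_{t,1}=1$, during which the excess loss is at least

$$\frac{\pi^2n^2T}{64B^2}\left(1-6\sqrt{\frac nB}-15\sqrt{\frac{2^{d-1}}n}\,\frac B{\sqrt T}\right).$$

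*Proof:* Put $b=B/n$ and $K=2^{d-1}$. Give each input the code $N(x)=\sum_{i\ge2}2^{i-2}x_i$. List the cells of subsequence 1 as $x^{(0)},\dots,x^{(n-1)}$, with codes $0\le N_0<\dots<N_{n-1}\le K-1$. We follow two linear functions of the current vector $S$, namely its first coordinate $s$ and $U=N(S)$. They satisfy $|s|\le B$ and $|U|\le KB$. A step with input $x^{(j)}$ and residual $r$ adds $r$ to $s$ and $N_jr$ to $U$.

Cut $[-B,B]$ into consecutive closed intervals $I_0,\dots,I_{n-1}$ of length $2b$, with midpoints $c_j$. The adversary plays $x^{(j)}$ when $s\in I_j$, breaking ties arbitrarily, and flips a fair coin for the label.

Fix $\gamma\in(0,1)$, and in this proof set

$$k=\frac{\pi(1-\gamma)}{2b},\qquad M=k\tan kb=k\cot\frac{\pi\gamma}2\le\frac1{b\gamma},\qquad\rho=e^{-2M}.$$

For $s\in I_j$ let

$$g_j(s)=\frac k2\tan k(s-c_j),\qquad \omega(s)=g_j'(s)=\frac{k^2}2+2g_j(s)^2 .$$

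Across $I_j$, the function $g_j$ rises from $-M/2$ to $M/2$. So the pieces $Mj+g_j(s)$ join into a continuously differentiable function on $[-B,B]$, with derivative $\omega$. On each interval $|(\ln\omega)'|=4|g_j|\le2M$. Hence $\omega(s')\ge\rho\,\omega(s)$ whenever $|s'-s|\le1$.

Define a continuous function $G$ by $G(0)=0$ and $G'=MN_j+g_j$ in the interior of $I_j$. Since $N_j-j$ is nondecreasing, $G$ is the sum of a function with second derivative $\omega$ and a convex piecewise linear function. For $s\in I_j$, $|r|\le1$ and $|s+r|\le B$, Taylor's theorem therefore gives

$$G(s+r)-G(s)\ge\big(MN_j+g_j(s)\big)r+\frac\rho2\,\omega(s)r^2 .$$

Now consider the potential $W=G(s)-MU$. In its increment $\Delta W$, the term $MN_jr$ cancels. Writing $g=g_j(s)$ and using (5),

$$E[\ell+\rho\,\Delta W]\ge v^2-\rho gv+\frac{\rho^2}8\Big(\frac{k^2}2+2g^2\Big)=\Big(v-\frac{\rho g}2\Big)^2+\frac{\rho^2k^2}{16}.$$

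Since $|G'|\le MK$, we always have $|W|\le2MKB$. Summing over the $T$ steps, the expected excess loss is at least

$$\frac{\rho^2k^2T}{16}-4MKB\ \ge\ \frac{\pi^2T}{64b^2}\Big(1-2\gamma-\frac Q\gamma\Big),\qquad Q=\frac4b+\frac{26KBb}T.$$

Here we used $\rho^2(1-\gamma)^2\ge1-4M-2\gamma$ and $256/\pi^2<26$.

If $Q<2$, take $\gamma=\sqrt{Q/2}$. The bracket becomes $1-\sqrt{8Q}$, which is at least the bracket in the theorem. If $Q\ge2$, the claimed bound is negative, while the expected excess loss is nonnegative by (5). In both cases some outcome of the coins gives at least the expected value. ■

Taking $b_t=B/n$ in Theorem 3.2, we see that for any fixed pattern of overlap the price is $(1+o(1))\,\pi^2n^2T/(64B^2)$ when $1\ll B\ll\sqrt T$. For unrestricted overlap we get (1), with explicit error terms.

**Corollary 3.4:** For $X=\{0,1\}^d$ and $B\ge n=2^{d-1}$,

$$1-6\sqrt{\frac nB}-\frac{15B}{\sqrt T}\ \le\ \frac{256B^2}{\pi^24^dT}\,P(T,B)\ \le\ 1+\frac{4n}B .$$

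## IV. Debiasing on Many Subsequences

From now on the overlap is unrestricted. Corollary 3.4 gives a price of order $4^d$ when $B$ is a small multiple of $\sqrt T$. Yet [Foster and Kakade(2006)] reach $B=O(\sqrt{Td\ln T})$ with regret only $O(d\ln T)$. We now find where the change occurs.

### A. Above the Threshold

The upper bound holds for general test functions. The method is defensive forecasting [Vovk et al.(2005)], with a term for the loss as in [Chernov et al.(2010)]. We include the short proof because we need the constant, which comes from centering the tests.

**Theorem 4.1:** Suppose continuous tests $f_{t,1},\dots,f_{t,d}:[0,1]\to[0,1]$ are revealed before each forecast. For each $T$ and $0<\delta\le1/2$, there is a forecaster such that, on every sequence and for all $t\le T$ and all $i$,

$$L_t\le\delta,\qquad\Big|\sum_{u=1}^tf_{u,i}(\widehat y_u)r_u\Big|\le\sqrt{\frac T8}\left(\sqrt{\ln\frac{4d}\delta}+\sqrt{\ln\frac4\delta}\right).$$

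*Proof:* The sum to be bounded is $Y_{t,0}+Y_{t,i}$, where

$$Y_{t,0}=\tfrac12\sum_{u\le t}r_u,\qquad Y_{t,i}=\sum_{u\le t}\big(f_{u,i}(\widehat y_u)-\tfrac12\big)r_u .$$

Let $w_0=\delta/2$, let $w_i=\delta/(2d)$ for $i\ge1$, and put $\eta_i=\sqrt{32\ln(2/w_i)/T}$. Define

$$V_t=(1-\delta)e^{2L_t}+\sum_{i=0}^dw_i\cosh(\eta_iY_{t,i})\,e^{-\eta_i^2t/32},$$

so that $V_0=1$. Let $V(p,y)$ be the value of $V_t$ after forecast $p$ and label $y$. It is continuous in $p$ and convex in $y$. Each increment of $Y_{t,i}$ is $r_t$ times a number in $[-\frac12,\frac12]$, so (3) and (4) give

$$pV(p,1)+(1-p)V(p,0)\le V_{t-1}.$$

Predict a zero of $V(p,1)-V(p,0)$ if there is one. Otherwise predict $1$ if this difference is always positive, and $0$ if it is always negative. In each case $V(p,0)$ and $V(p,1)$ are both at most $V_{t-1}$, and hence so is $V_t$.

Every term of $V_t$ is therefore at most $1$. This gives $L_t\le-\frac12\ln(1-\delta)\le\delta$, and

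$$|Y_{t,i}|\le\frac{\ln(2/w_i)}{\eta_i}+\frac{\eta_iT}{32}=\sqrt{\frac{T\ln(2/w_i)}8}.\qquad■$$

### B. Below the Threshold

The adversary now gives the coordinates two jobs. A small fraction of them carry walks, at least one of which will leave the allowed range unless the forecaster steers. The rest carry binary digits, chosen to cancel the effect of steering to exponential accuracy. Progress is measured by a heat-equation potential, a device familiar from prediction with expert advice (see [Kobzar et al.(2020)]).

**Theorem 4.2:** For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose that

$$C\sqrt T\le B\le T/C\qquad\text{and}\qquad d\ge d_0:=\exp\big((8+\varepsilon)B^2/T\big).$$

Then any forecaster that keeps the bias at most $B$ for $T$ steps, on all sequences with inputs in $\{0,1\}^d$, has

$$L_T\ge4^{\,d-d_0}$$

on some sequence with $q_t=1/2$ and $x_{t,1}=1$. If the inputs range over $[0,1]^d$, no forecaster keeps the bias at most $B$.

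*Proof:* Choose $\alpha\in(0,\frac12)$ and $\nu$, depending only on $\varepsilon$, with

$$\mu:=\frac{8(1+\alpha)^2}{1-\alpha}<\nu<8+\varepsilon.$$

Implied constants below depend only on $\varepsilon$. Put $\beta=B^2/T\ge C^2$ and $m=\lceil e^{\nu\beta}\rceil$. For large $C$ we have $2m+2\le d_0$. Let $J=d-2m-1$, so that $J\ge d-d_0+1$.

*The inputs.* Coordinate 1 is always on. The next $2m$ coordinates form $m$ pairs, and exactly one member of each pair is on. Let $\sigma_{t,i}=\pm1$ be the difference of the two coordinates in pair $i$. The last $J$ coordinates $\xi_{t,1},\dots,\xi_{t,J}$ encode

$$u_t=\sum_{j=1}^J2^{-j}(2\xi_{t,j}-1).$$

Every point of $[-1,1]$ is within $2^{-J}$ of a number of this form. The sums $Z_{t,i}=\sum_{t'\le t}\sigma_{t',i}r_{t'}$ and $U_t=\sum_{t'\le t}u_{t'}r_{t'}$ are linear in $S_t$. The bound on the bias gives $|Z_{t,i}|\le2B$ and $|U_t|\le3B$.

*The potential.* Let $a=2(1+\alpha)B$. Let $\tau(t)$ decrease linearly from $\tau(0)=(1-\alpha)T/4$ to $\tau(T)=\alpha^2\tau(0)/4$. On the region $|z|\le2B+1$, $0\le t\le T$, define

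$$\phi(z,t)=\exp\Big(-\frac{(a-z)^2}{2\tau(t)}\Big),\qquad\eta=\frac{a-z}{\tau(t)},\qquad H=\eta^2\phi .$$

For large $C$, we have $\alpha B\le a-z\le6B$ and $\alpha^2T/32\le\tau\le T/4$ on this region. So $0<\eta\le\Lambda:=192B/(\alpha^2T)$. Differentiating,

$$0\le\phi_z=\eta\phi\le\Lambda,\qquad\phi_{zz}=\Big(1-\frac\tau{(a-z)^2}\Big)H,\qquad\phi_t=\frac{\tau'}2H\ge-\frac{1-\alpha}8H .$$

The three quantities

$$\frac{\tau}{(a-z)^2},\qquad \partial_z\ln H=\eta-\frac2{a-z},\qquad\partial_t\ln H=\tau'\Big(\frac{\eta^2}2-\frac2\tau\Big)$$

are all $O(1/C)$. Take $C$ large, $|z|\le2B$ and $1\le t\le T$. Then throughout $[z-1,z+1]\times[t-1,t]$ we have $\phi_{zz}\ge(1-\frac\alpha2)H(z,t)$ and $\phi_t\ge-\frac18(1-\frac\alpha2)H(z,t)$. Consequently, for $|w|\le1$,

$$\phi(z+w,t)-\phi(z,t-1)\ge w\,\phi_z(z,t)+\Big(1-\frac\alpha2\Big)\frac{H(z,t)}2\Big(w^2-\frac14\Big). \tag{7}$$

The potential is

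$$W_t=\sum_{i=1}^m\phi(Z_{t,i},t)-\Lambda U_t .$$

*The potential falls slowly.* At time $t$, the $m$ numbers $\phi_z(Z_{t-1,i},t)$ lie in $[0,\Lambda]$. The adversary chooses each sign $\sigma_{t,i}$ to oppose the signed sum of the preceding numbers, which keeps that sum in $[-\Lambda,\Lambda]$. It then chooses the digits so that

$$\Big|\sum_{i=1}^m\sigma_{t,i}\,\phi_z(Z_{t-1,i},t)-\Lambda u_t\Big|\le\Lambda2^{-J}, \tag{8}$$

and flips a fair coin for the label. Apply (7) with $w=\sigma_{t,i}r_t$ and sum over $i$. By (5) and (8), the conditional expectation of $W_t-W_{t-1}$ is at least $-\Lambda2^{-J}|v_t|$. By the Cauchy–Schwarz inequality and (5),

$$W_0-E\,W_T\le\Lambda2^{-J}\,E\sum_{t=1}^T|v_t|\le\Lambda2^{-J}\sqrt{T\,E\,L_T}. \tag{9}$$

*The potential must fall far.* Initially $W_0=me^{-\mu\beta}$. At the end, $a-Z_{T,i}\ge2\alpha B$, so $\phi(Z_{T,i},T)\le e^{-32\beta}$. Since $\mu<9$, on every outcome of the coins

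$$W_0-W_T\ge m\big(e^{-\mu\beta}-e^{-32\beta}\big)-3\Lambda B\ge\tfrac12e^{(\nu-\mu)\beta}-O(\beta).$$

For large $C$ this exceeds $\Lambda\sqrt T$, which is $O(\sqrt\beta)$. Comparing with (9) gives $E\,L_T\ge4^J\ge4^{d-d_0}$, and the first claim follows.

With inputs in $[0,1]^d$, replace the digits by one real coordinate $\xi_t$ and set $u_t=2\xi_t-1$. We still have $|U_t|\le3B$, and the left side of (8) can now be made zero. Then $W_0\le E\,W_T$, which contradicts $W_0-W_T>\Lambda\sqrt T$. ■

### C. The Threshold

The two theorems together give (2).

**Corollary 4.3:** Fix $\kappa>0$. Let $d\to\infty$ and $T/\ln d\to\infty$, and put $B=\kappa\sqrt{T\ln d/8}$.

1. If $\kappa>1$, then $P(T,B)\to0$.
2. If $\kappa<1$, then $P(T,B)\ge4^{\,d-o(d)}$. If also $B\ge2^{d-1}$, then $P(T,B)=4^{\,d-o(d)}$.

*Proof:* For the first part, use Theorem 4.1 with $f_{t,i}=x_{t,i}$ and $\delta=1/\ln d$, and note that $P\ge0$ by (5). For the second, we have $B/\sqrt T\to\infty$ and $B/T\to0$. With $\varepsilon$ small, Theorem 4.2 applies with $d_0=d^{\,\kappa^2(1+\varepsilon/8)}=o(d)$. When $B\ge2^{d-1}$, Corollary 3.4 gives $P(T,B)\le4^d$ for large $d$. ■

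The last claim of Theorem 4.2 also gives the sharp form of the general problem of [Foster and Kakade(2006)]. In the same limit, the minimax calibration error for $d$ continuous time-dependent tests with values in $[0,1]$ is $(1+o(1))\sqrt{T\ln d/8}$. By Theorem 4.1 it is attained with vanishing excess loss.

## V. Regret and Bias in Linear Regression

Excess loss and regret are nearly interchangeable here. If $q_t$ comes from Theorem 2.1, then

$$R_T\le L_T+d\ln(T+1).$$

On the sequences of Theorems 3.3 and 4.2, the reference $1/2$ is the linear predictor $\theta=(\frac12,0,\dots,0)$, so there

$$R_T\ge L_T-\tfrac14 .$$

In particular, at the threshold of Corollary 4.3 the best regret jumps from at most $d\ln(T+1)+o(1)$ to at least $4^{d-o(d)}$. For fixed $d$ we can instead solve for the bias.

**Corollary 5.1:** Fix $d$, and let $2d\ln(T+1)\le R=o(T)$. Let $B^*$ be the infimum of the worst-case bias over forecasters whose regret is at most $R$ on all sequences of length $T$. Then

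$$(1-o(1))\,\frac{\pi2^d}{16}\sqrt{\frac TR}\ \le\ B^*\ \le\ (1+o(1))\,\frac{\pi2^d}{16}\sqrt{\frac T{R-d\ln(T+1)}} .$$

*Proof:* For the upper bound, run Algorithm 1 on the forecasts of Theorem 2.1, with the constant budget $b$ that solves $T\lambda(b)=R-d\ln(T+1)$. This $b$ tends to infinity, and the bias is below $2^{d-1}b$.

For the lower bound, fix $\varepsilon\in(0,1)$ and let $B=(1-\varepsilon)\frac{\pi2^d}{16}\sqrt{T/R}$. Then $1\ll B\ll\sqrt T$. By Theorem 3.3, bias at most $B$ forces regret at least $(1-o(1))R/(1-\varepsilon)^2-\frac14$, which eventually exceeds $R$. ■

So regret $2d\ln(T+1)$ allows bias of order $\sqrt{T/\ln T}$ and no less. The two bounds agree to first order once $R/\ln T\to\infty$.

### A. An Unknown Horizon

Going below $\sqrt T$ at logarithmic regret requires knowing $T$.

**Corollary 5.2:** Fix $d$. A single forecaster has, for all $T$ at once, bias below $2^{d-1}\sqrt T$ and regret at most $(d+\pi^2/64)\ln(T+1)+2$. No single forecaster has worst-case bias $o(\sqrt T)$ and worst-case regret $O(\ln T)$.

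*Proof:* For the first claim, take $b_t=\sqrt t$ in Theorem 3.2, and use $\sum_{t\le T}(t^{-1}+4t^{-3/2})\le\ln T+12$.

Now suppose the worst-case bias is $o(\sqrt T)$, and fix $0<\varepsilon\le1/30$. For all large $j$, the bias up to time $2^{j+1}$ is at most $B=\varepsilon2^{j/2}$. Theorem 3.3 with $T_0=T=2^j$ then forces excess loss at least $1/(20\varepsilon^2)$ between times $2^j$ and $2^{j+1}$. Start from any history with $q_t=1/2$ and $x_{t,1}=1$, and concatenate these continuations. This gives $R_{2^j}\ge j/(20\varepsilon^2)-O(1)$ as $j\to\infty$. Since $\varepsilon$ was arbitrary, the regret is not $O(\ln T)$. ■

## VI. Would IID Labels Help?

They would not. In both lower bounds the labels are independent fair coins, each input depends only on the past, and the reference forecast is the true conditional mean. There is nothing to learn, and the whole price is paid for cancelling past noise. Batch least squares cancels noise by revising all its fitted values at once. An online forecaster can only distort its next forecast, on whichever cell it is handed.

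One range is not settled to first order. When $B$ lies between order $\sqrt T$ and the threshold, and $B\ge2^{d-1}$, our bounds give the price as $4^{d-o(d)}$ but do not identify the lower-order factor. We do not know how far into this range formula (1) remains valid.
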